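# The Optimization Landscape of Buffered Toeplitz Noise for Private Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buffered linear Toeplitz (BLT) mechanisms generate correlated noise for differentially private learning from a few memory buffers. Their amplitudes and decay rates are tuned by gradient methods on a nonconvex loss. It has been open why this works, and whether the optimal parameters have a closed form. We study both questions by counting the zeros of a dual function. For exponentially decayed sums on an unbounded stream, we find all stationary points. Each is a Zolotarev function, every local minimum is global, and the optimal parameters and loss are explicit. Our main result concerns prefix sums over $n$ steps, the objective for which BLTs were introduced. We prove that every stationary point with distinct decay rates is globally optimal up to a factor $1+o(1)$ as $n\to\infty$, uniformly in the number of buffers. The closed-form parameters have the same guarantee. This gives the exact asymptotic price of limited memory: with $\beta\log n$ buffers, the optimal BLT loss exceeds $(\log n)/\pi$ by the factor $\prod_{m\ge1}\coth^2(m\pi^2\beta)$.

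## I. Introduction

Correlated noise is a basic tool in differentially private learning [2], [3]. The iterates of stochastic gradient descent are running sums of gradients, so noise added at one step can be partly cancelled later. The correlations are designed by factoring the matrix that computes these sums.

There is an extensive literature on such factorizations. Over $n$ steps, the best lower triangular Toeplitz factorization is the square root, whose loss is $(\log n)/\pi+O(1)$ [4], [5]. Its direct implementation stores $n$ noise vectors, each as large as the model. Low-memory alternatives include tree aggregation [2], binning [9], and the BLT mechanisms of Dvijotham et al. [5], which are used in practice [6]. Recent lower bounds concern mechanisms with unrestricted memory [10], [11].

A BLT with $d$ buffers is specified by the generating function

$$
c(x)=1+\sum_{i=1}^d\frac{\alpha_i x}{1-\lambda_i x},\tag{1}
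$$

with amplitudes $\alpha_i$ and decays $\lambda_i$. An explicit choice with $O(\log^2 n)$ buffers is nearly optimal, but gradient-based optimization gives much better parameters [5]. The analysis of this optimization is left as future work in [5, Sec. 5.2]. Pillutla et al. [8, Question 5.10] ask whether the optimal parameters for given $n$ and $d$ have a closed form, and how many buffers the rate $(\log n)/\pi$ requires. We know of no earlier bound on the loss at a stationary point.

Our starting point is the work of Busbib and Wiesel [1] on Toeplitz covariance estimation. They observe that when amplitudes and frequencies are optimized together, each atom of a stationary point is a double zero of a dual polynomial. In their problem there are more zeros than the degree allows, so the polynomial vanishes. A small BLT cannot represent the unrestricted optimum, so its dual function cannot vanish. However, the same count gives *exactly* as many zeros as the degree allows. This determines the dual function up to a constant, and its form forces the spectral error to equioscillate.

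Double interpolation conditions are classical in least squares model reduction [14]. There, best approximants need not be unique, and uniqueness is known under additional assumptions [15]. Our identity for the dual function is related to the Bernstein–Szegő formula for orthogonal polynomials [16, Sec. 2.6]. The equioscillating rational function is due to Zolotarev [17], [18]. The connection between BLTs and rational approximation of the square root is due to [5].

Our contributions are the following:

- **An exact landscape for decayed sums.** For an unbounded stream with exponential decay, we list all stationary points and show that every local minimum is global. The minimizer is explicit, and it is optimal among all rational generating functions of degree at most $d$.

- **No bad stationary points for prefix sums.** For a finite horizon, every stationary point is optimal, up to a factor $1+o(1)$, for the number of distinct decays that it uses. If $d$ is at most a small constant times $\log n$, stationary points with repeated decays are strict saddles.

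- **Closed-form parameters and loss.** Explicit parameters attain the finite-horizon optimum up to a factor $1+o(1)$. We obtain this optimum with its exact leading constant for every $d$.

### Notation

For a power series $a(x)=\sum_m a_mx^m$, we write $\hat a=\sum_{m<n}a_mx^m$ and $\|a\|_n^2=\sum_{m<n}a_m^2$, where $n=\infty$ is allowed. All coefficients are real, and $\langle a,a'\rangle=\sum_m a_ma'_m$. The degree of a reduced fraction $p/q$ is $\max(\deg p,\deg q)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Logarithms are natural. We use $K(k)$ for the complete elliptic integral of modulus $k$, and $\operatorname{dn}$ and $\operatorname{sc}$ for the Jacobi functions.

## II. Problem Formulation

### A. Correlated Noise and the Max Loss

We wish to release the sums $\sum_{m\le m'}r^{m'-m}g_m$ of a stream of gradients, where $0<r\le1$ and each individual affects one $g_m$. A Toeplitz mechanism is a factorization

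$$
b(x)\,c(x)=\frac1{1-rx}.
$$

It filters the stream by $c$, adds independent Gaussian noise with standard deviation proportional to $\|c\|_n$, and filters the result by $b$. Up to a factor set by the privacy level and the clipping norm, the largest root mean squared error over $n$ steps is the *max loss* [5]

$$
\mathcal L=\|b\|_n\,\|c\|_n .\tag{2}
$$

We consider two settings. The *prefix sum setting* has $r=1$ and $n<\infty$. The *decayed setting* has $r<1$ and $n=\infty$. It arises with weight decay [12] and in the steady-state error of private gradient descent for mean estimation [13].

### B. Buffered Parameterization

We minimize (2) over the open set

$$
\mathcal F=\Big\{(\alpha,\lambda):\ \alpha_i>0,\ \ 0<\lambda_i<1,\ \ \sum_i\alpha_i/\lambda_i<1\Big\}.
$$

This is the class in which optimized BLTs are observed to lie [7]. A *stationary point* is a point of $\mathcal F$ where the gradient of $\mathcal L$ vanishes. It is a *strict saddle* if the Hessian has a negative eigenvalue.

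Buffers with equal decays can be merged without changing $c$. We write $j$ for the number of distinct decays, which is the memory that the mechanism needs, and we set $N=2j+1$. By [7, Theorem 2], the functions (1) with parameters in $\mathcal F$ and $j$ distinct decays are exactly

$$
c(x)=\prod_{i=1}^j\frac{1-\sigma_{2i}x}{1-\sigma_{2i-1}x},\qquad 1>\sigma_1>\dots>\sigma_{2j}>0.\tag{3}
$$

The loss is invariant under scaling of $c$. In the proofs we multiply $c$ by the positive constant that gives $\|b\|_n^2=\|c\|_n^2=\mathcal L$, and we call the result *balanced*.

For $x=e^{i\theta}$ with $0\le\theta\le\pi$, define

$$
\omega=|1-rx|,\qquad f=|c|/|b|=\omega|c|^2,\qquad u=\log f.
$$

Then $|c|^2=e^u/\omega$ and $|b|^2=e^{-u}/\omega$. If $c$ has degree at most $j$, then $f$ belongs to the class $\mathcal R_j$ of functions $\omega R(\omega^2)$ with $R$ rational of degree at most $j$.

### C. Zolotarev's Function

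For an interval $I=[\omega_-,\omega_+]\subset(0,\infty)$, put $k'=\omega_-/\omega_+$, $k=\sqrt{1-k'^2}$, $K=K(k)$ and $K'=K(k')$. Define

$$
d\nu_I=\frac{\pi\omega_+}{2K'}\,\frac{d\omega}{\sqrt{(\omega^2-\omega_-^2)(\omega_+^2-\omega^2)}},\qquad T(I)=\nu_I(I)=\frac{\pi K}{2K'}.
$$

The substitution $\omega=\omega_+\operatorname{dn}(K\tau,k)$, $0\le\tau\le1$, turns $\nu_I$ into $T(I)\,d\tau$. The length $T(I)$ increases with $\omega_+/\omega_-$, and it equals $\log(4\omega_+/\omega_-)+o(1)$ when this ratio is large.

If $J=[e^{-V},e^V]$ has $T(J)=\Delta$, the mean of $\cosh\log\omega$ under $\nu_J$ is $\pi/(2K\sqrt{k'})$, with the modulus of $J$. By Jacobi's product formula, this equals

$$
\Phi(\Delta)=\prod_{m\ge1}\coth^2\frac{m\pi^2}{2\Delta}.
$$

The function $\Phi$ is strictly increasing, $\Phi(0^+)=1$, and $\Phi(\Delta)\sim\pi e^{\Delta/2}/(4\Delta)$ as $\Delta\to\infty$.

We use the following classical result [17, Ch. 9], [18]. Let $\zeta_l=\omega_-\operatorname{sc}(lK/N,k)$. For a suitable $\gamma>0$, the function

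$$
Z(\omega)=\gamma\,\omega\prod_{i=1}^j\frac{\omega^2+\zeta_{2i}^2}{\omega^2+\zeta_{2i-1}^2}\tag{4}
$$

satisfies $Z(\omega_+\operatorname{dn}(K\tau,k))=\operatorname{dn}(NK_1\tau,k_1)/\sqrt{k_1'}$, where the modulus $k_1$ is defined by $K_1/K_1'=K/(NK')$. Thus $Z$ sweeps $N$ times across the interval $J=[e^{-V},e^V]$ with $T(J)=T(I)/N$. The mean of $\cosh\log Z$ under $\nu_I$ is $\Phi(T(I)/N)$.

## III. Benign Landscape for Decayed Sums

We begin with the decayed setting, where the zero count is exact. Take $I=[1-r,1+r]$, so that $k=2\sqrt r/(1+r)$. Let $c_j^\star$ be the function (3) whose parameters $\sigma_l\in(0,r)$ solve

$$
\sigma_l+\frac1{\sigma_l}=r+\frac1r+\frac{(1-r)^2}{r}\operatorname{sc}^2\!\Big(\frac{lK}{2j+1},k\Big),\qquad l=1,\dots,2j,\tag{5}
$$

and let

$$
\mathcal E_j(r)=\frac{2K}{\pi(1+r)}\,\Phi\!\Big(\frac{T(I)}{2j+1}\Big).
$$

**Theorem 1.** *Let $0<r<1$ and $n=\infty$.*

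*(a) A stationary point with $j$ distinct decays has $c=c_j^\star$ and $\mathcal L=\mathcal E_j(r)$.*

*(b) If $j<d$, it is a strict saddle.*

*(c) Up to scaling, $c_d^\star$ is the unique minimizer of $\mathcal L$ among all rational functions of degree at most $d$.*

*In particular, every local minimum in $\mathcal F$ is global.*

*Proof.* We use Lemmas 1–3 of Appendix A. Stationarity gives the dual function $N$ zeros, and its numerator has degree at most $N$. This determines it and makes $u$ equioscillate.

Write the balanced $c$ as a reduced fraction $p/q$. Put $\tilde p(x)=x^jp(1/x)$, $\tilde q(x)=x^jq(1/x)$ and

$$
U=\frac{\tilde p\,\tilde q}{p\,q}.
$$

This is a Blaschke product of degree $2j$ with $U(1)=1$. Define the *dual function* $F$, analytic in the closed unit disc, by

$$
F(0)=0,\qquad 2\operatorname{Re}F=|\hat c|^2-|\hat b|^2\quad\text{on }|x|=1.\tag{6}
$$

Its coefficients are the differences between the autocorrelations of $\hat c$ and $\hat b$. A perturbation $\delta c=cv$ gives $\delta b=-bv$, and hence $\delta\mathcal L=\langle F,v\rangle$. Let

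$$
D(\lambda)=\Big\langle F,\frac{x}{(1-\lambda x)\,c}\Big\rangle .
$$

Up to a common positive factor, $\partial\mathcal L/\partial\alpha_i=D(\lambda_i)$ and $\partial\mathcal L/\partial\lambda_i=\alpha_iD'(\lambda_i)$. As in [1], every decay of a stationary point is a double zero of $D$.

Lemma 1 converts these double zeros into divisibility of $F$ by $x\tilde p\tilde q$, which has degree $N$. By Lemma 2, $(1-rx)pqF$ is a polynomial of degree at most $N$. Therefore

$$
F(x)=\kappa\,\frac{x\,U(x)}{1-rx}\tag{7}
$$

for a real constant $\kappa$. Substituting in (6) and multiplying by $\omega/2$ gives

$$
\sinh u=\kappa\cos\Theta,\qquad \Theta=\arg\frac{xU(x)}{1-rx}.\tag{8}
$$

Here $\kappa\ne0$, since $f$ is an odd rational function of $\omega$ and cannot be identically $1$. As $\theta$ goes from $0$ to $\pi$, the phase $\Theta$ goes from $0$ to $N\pi$. So $u$ attains its maximum modulus with alternating signs at $N+1$ points of $I$, and Lemma 3 gives $f=Z$.

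By (5), $|1-\sigma_lx|^2=(\sigma_l/r)(\omega^2+\zeta_l^2)$. Hence $|c|$ is proportional to $|c_j^\star|$ on the circle. Neither function has zeros or poles in the closed disc, so $c$ is a multiple of $c_j^\star$. The measure $d\theta/\omega$ is proportional to $\nu_I$ and has mass $2K/(1+r)$. Thus

$$
\mathcal L=\frac1\pi\int_0^\pi\cosh u\,\frac{d\theta}{\omega}=\mathcal E_j(r),
$$

which proves (a).

For (b), note that $Z(1-r)<1$, so (8) at $\theta=0$ gives $\kappa<0$. By Lemma 1 and (7),

$$
D(\lambda)=\frac{\kappa\,\tilde q(\lambda)^2}{(1-r\lambda)\,p(\lambda)q(\lambda)}.
$$

The decays are simple zeros of $\tilde q$, and $pq>0$ on $[0,1]$. So $D''<0$ at every decay. Suppose that $\lambda_1=\lambda_2=\lambda$, and move these decays to $\lambda+\alpha_2s$ and $\lambda-\alpha_1s$. The first-order changes of $c$ cancel. The second derivative of $\mathcal L$ in $s$ is therefore a positive multiple of $\alpha_1\alpha_2(\alpha_1+\alpha_2)D''(\lambda)<0$.

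For (c), take a balanced minimizing sequence $p/q$, with the coefficient vector of $(p,q)$ normalized. Along a subsequence these coefficients converge, and $b$ and $c$ converge locally uniformly in the disc. The limit is a factorization of degree $j\le d$, and it is a minimizer by Fatou's lemma. Both norms are finite, so $c$ has no zeros or poles in the closed disc. Lemma 1 applies, and the proof of (a) identifies $c$ with $c_j^\star$. The same calculation gives $\mathcal L(c_d^\star)=\mathcal E_d(r)$. Since $\mathcal E_j(r)$ is strictly decreasing in $j$, we have $j=d$. ∎

Part (c) shows that complex decays, negative amplitudes and repeated poles give no advantage in this setting.

## IV. Prefix Sums with a Finite Horizon

We now turn to the objective of [5]. Let

$$
r_n=\sqrt{1-1/n},\qquad \mathcal E_{j,n}=\mathcal E_j(r_n).
$$

Let $c^\star_{j,n}(x)=c_j^\star(x/r_n)$, where $c_j^\star$ is computed from (5) with $r=r_n$. This is again of the form (3). The asymptotics in Section II-C give, uniformly in $j$,

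$$
\mathcal E_{j,n}=(1+o(1))\,\frac{\log 16n}{\pi}\prod_{m\ge1}\coth^2\frac{m\pi^2(j+\frac12)}{\log 16n}.\tag{9}
$$

**Theorem 2.** *There are a sequence $\varepsilon_n\to0$ and a constant $\beta_0>0$ such that the following hold for $r=1$, all $n\ge2$ and all $d\ge j\ge1$.*

*(a) Every point of $\mathcal F$ with at most $j$ distinct decays has $\mathcal L\ge\mathcal E_{j,n}$. The mechanism $c^\star_{j,n}$ has $\mathcal L\le(1+\varepsilon_n)\mathcal E_{j,n}$.*

*(b) Every stationary point with $j$ distinct decays has $\mathcal L\le(1+\varepsilon_n)\mathcal E_{j,n}$.*

*(c) If $j<d$ and $j\le\beta_0\log n$, such a point is a strict saddle.*

In particular, every stationary point with distinct decays satisfies

$$
\mathcal L\le(1+\varepsilon_n)\inf_{\mathcal F}\mathcal L,
$$

whatever initialization led to it. For $d\le\beta_0\log n$, the same holds for every local minimum.

The proof is in Appendix B. Truncation turns $F$ into a polynomial of degree up to $n-1$, so the zero count is no longer exact. However, $F$ keeps its $N$ zeros and stays close to a rational function of degree $N$. A projection argument then shows that (8) holds approximately at frequencies above $1/n$, with an error that does not depend on $j$ or on the spacing of the decays. The rest of the proof converts this approximate equioscillation into a bound on the loss.

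Part (a) answers [8, Question 5.10] up to the factor $1+o(1)$. By (9),

$$
\inf_{\mathcal F}\mathcal L\sim
\begin{cases}
\dfrac{2d+1}{4}\,(16n)^{1/(4d+2)}, & d=o(\log n),\\[2mm]
\dfrac{\log n}{\pi}\displaystyle\prod_{m\ge1}\coth^2(m\pi^2\beta), & d/\log n\to\beta\in(0,\infty).
\end{cases}
$$

The infimum is asymptotic to $(\log n)/\pi$ if and only if $d/\log n\to\infty$.

## V. Comparison with Reported Experiments

The product in (9) predicts the ratio between the losses of an optimized BLT and the square-root mechanism. The table compares it with the ratios that [5, Sec. 1.2] obtained by numerical optimization. We ran no new experiments, and the theorem gives no error bound at these values of $n$.

| $n$ | $d$ | Reported in [5] | Product in (9) |
|---|---|---|---|
| $10^7$ | 4 | 1.032 | 1.037 |
| $10^7$ | 7 | 1.001 | 1.002 |
| $10^4$ | 4 | 1.001 | 1.002 |

## VI. Discussion and Future Work

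This paper studied the stationary points of the BLT max loss. For decayed sums, they are Zolotarev functions and all local minima are global. For prefix sums, each is asymptotically optimal for the memory that it uses, and a closed form does equally well.

The finite-horizon result is asymptotic. We do not prove uniqueness at a fixed $n$, give a rate for $\varepsilon_n$, or exclude local minima with repeated decays when $j>\beta_0\log n$. Our theorems describe the points of $\mathcal F$ at which an optimizer can stop. They do not show that its iterates stay away from the boundary of $\mathcal F$. Momentum and multiple participations also remain to be treated.

## Appendix A: Auxiliary Lemmas

In Lemmas 1 and 2, $c=p/q$ is balanced, has degree $j$, and has no zeros or poles in the closed disc. Both settings of Section II-A are allowed, and $F$, $U$ and $D$ are defined as in Section III. Let $\mathcal S=\{P/(pq):\deg P\le2j\}$.

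**Lemma 1.** *Suppose that $c$ comes from a stationary point in $\mathcal F$, or minimizes $\mathcal L$ among functions of degree at most $j$. Then $F=xUH$ with $H$ analytic in the closed disc, and*

$$
D(\lambda)=\frac{\tilde q(\lambda)^2H(\lambda)}{p(\lambda)q(\lambda)},\qquad |\lambda|<1.
$$

*Proof.* In the first case, the derivative of $\mathcal L$ vanishes in the $2j$ directions $x/(1-\lambda_ix)$ and $x^2/(1-\lambda_ix)^2$. By scale invariance, it also vanishes in the direction $c$. These directions are independent, so they span $\{P/q^2:\deg P\le2j\}$. In the second case, the directions $(q\,\delta p-p\,\delta q)/q^2$ span the same space, because $p$ and $q$ are coprime.

In both cases $F$ is orthogonal to $\mathcal S$. Since $\langle F,v\rangle=\frac1{2\pi i}\oint F(x)v(1/x)\,dx/x$, this means that

$$
\oint\frac{F\,P}{x\,\tilde p\,\tilde q}\,dx=0\qquad\text{for all }P\text{ with }\deg P\le2j.
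$$

The denominator has degree $2j+1$ and all its zeros lie in the open disc. Hence all principal parts of $F/(x\tilde p\tilde q)$ vanish, which is the first claim. The contour integral for $D(\lambda)$ then has the integrand $\tilde q^2H/(pq\,(x-\lambda))$, and Cauchy's formula gives the second. ∎

**Lemma 2.** *Let $\mathsf Sa=(a-a(0))/x$ and $F_0=\sum_{m<n}(c_m\mathsf S^mc-b_m\mathsf S^mb)$. Then $(1-rx)F_0/x\in\mathcal S$. For $n=\infty$ we have $F=F_0$. For finite $n$,*

$$
F=F_0-\hat c(1/x)\,(c-\hat c)+\hat b(1/x)\,(b-\hat b).
$$

*Proof.* If $\deg Q\le j+1$ and $Q(0)\neq0$, the space $\{P/Q:\deg P\le j\}$ is invariant under $\mathsf S$. Apply this with $Q=q$ and $Q=(1-rx)p$. It follows that $(1-rx)pqF_0$ is a polynomial of degree at most $2j+1$. It vanishes at $0$ because $c$ is balanced.

By (6), $F=\sum_{m<n}(c_m\mathsf S^m\hat c-b_m\mathsf S^m\hat b)$. The remaining claims follow because $\mathsf S^m(c-\hat c)=x^{-m}(c-\hat c)$ for $m<n$, and likewise for $b$. ∎

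**Lemma 3.** *Let $f\in\mathcal R_j$ be finite and positive on $I$. If $\log f$ attains its maximum modulus with alternating signs at $N+1$ points of $I$, then $f=Z$. If $f(I)\subset J=[e^{-V},e^V]$, then $T(I)\le N\,T(J)$.*

*Proof.* This is Chebyshev's argument. Let $f_1,f_2\in\mathcal R_j$ be finite and positive on $I$. Suppose that $\log f_1$ alternates in this way and $\max_I|\log f_2|\le\max_I|\log f_1|$. The numerator of $(f_1-f_2)/\omega$ is a polynomial of degree at most $2j$ in $\omega^2$. Its signs alternate weakly at $2j+2$ points, so it is zero. Since $\log Z$ alternates, both claims follow. ∎

**Lemma 4.** *Let $f$ be an analytic map of the right half-plane into itself, and let $f(I)\subset J$ for compact intervals $I,J\subset(0,\infty)$. Then the densities of $\nu_I$ and $\nu_J$ satisfy $\nu_J'(f(\omega))\,|f'(\omega)|\le\nu_I'(\omega)$ whenever $\omega$ and $f(\omega)$ are interior points.*

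*Proof.* This is the principle of harmonic measure. The Schwarz–Christoffel integral $\int_{\omega_-}^{\omega}\nu_I'$ maps the first quadrant onto a rectangle. The images of $I$ and of the imaginary axis are opposite sides, at distance $\pi/2$. Let $\psi_I$ be the modulus of its imaginary part, extended to the half-plane by reflection.

The function $\psi_I$ is harmonic off $I$, vanishes on $I$, and equals $\pi/2$ on the imaginary axis and at infinity. Its normal derivative on $I$ is $\nu_I'$. The composition $\psi_J\circ f$ is subharmonic, at most $\pi/2$, and zero on $I$. The maximum principle gives $\psi_J\circ f\le\psi_I$, and we compare normal derivatives. ∎

## Appendix B: Proof of Theorem 2

Throughout, $r=1$ and $L=\log n$. By the interlacing in (3), both $b$ and $c$ are positive combinations of functions $1/(1-\sigma x)$ with $0\le\sigma\le1$. Their coefficients are therefore positive and nonincreasing. We write $a$ for either of them.

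To obtain a uniform $\varepsilon_n$, it suffices to consider an arbitrary sequence of instances with $n\to\infty$ and to prove each upper bound along a subsequence.

*Step 1: proof of (a).* The weights $r_n^{2m}$ are at most $1$ and sum to $n$. Since $a_m^2$ is nonincreasing, $\sum_ma_m^2r_n^{2m}\le\|a\|_n^2$. The functions $b(r_nx)$ and $c(r_nx)$ factor $1/(1-r_nx)$, so Theorem 1(c) gives the lower bound.

Now take $c^\star_{j,n}$, scaled so that $\sum_ma_m^2r_n^{2m}=\mathcal E_{j,n}$ for both factors. With $a_\infty=\lim_ma_m$,

$$
\|a\|_n^2-\mathcal E_{j,n}\le\sum_{m<n}(1-r_n^{2m})(a_m^2-a_\infty^2).\tag{10}
$$

Suppose first that $L/N\to\infty$, and let $\lambda$ be the largest decay. The sequence $a_m^2-a_\infty^2$ is a positive combination of geometric sequences with ratios at most $\lambda$. Summing each of them bounds (10) by $\mathcal E_{j,n}/(n(1-\lambda))$. By (5) and $\operatorname{sc}(y,k)\ge y$,

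$$
(1-\lambda)(1-r_n^2\lambda)/\lambda\ge(1-r_n)^2(K/N)^2 .
$$

Since $K\sim L$, this gives $n(1-\lambda)\to\infty$.

Suppose instead that $L/N$ is bounded. Then the amplitude $V$ of $\log Z$ is bounded. The maximum principle gives $|1-x|\,|a(x)|^2\le e^V$ for $|x|\le r_n$. For $m<n$, take $x=1-1/(m+1)$ and use $a(x)\ge(m+1)a_mx^m$. This yields $(m+1)a_m^2\le e^{V+2}$. Since $1-r_n^{2m}\le m/n$, the sum (10) is $O(1)=o(\mathcal E_{j,n})$.

*Step 2: truncation estimates.* From now on, $c$ is balanced and comes from a stationary point. By (3), $f$ has the form (4), with the $\zeta_l$ replaced by the increasing numbers $(1-\sigma_l)/\sqrt{\sigma_l}$. Its partial fractions have positive coefficients, so $f$ maps the right half-plane into itself. With these values of $\zeta_l$,

$$
\frac{du}{d\log\omega}=1+2\sum_{l=1}^{2j}\frac{(-1)^l\omega^2}{\omega^2+\zeta_l^2}\in[-1,1],\tag{11}
$$

because the terms alternate and decrease in size. Define

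$$
W=\max_{1/n\le\omega\le2}e^{|u|},\qquad Y=\max\{\hat b(1),\hat c(1)\}^2/n .
$$

At the point with $\omega=1/n$, the numbers $1/(1-\sigma x)$ lie in the first quadrant and have modulus $\asymp\sum_{m<n}\sigma^m$. Hence $|a(x)|\asymp\hat a(1)$ there. If $u_0$ is the value of $u$ at this point, then

$$
\hat c(1)^2\asymp ne^{u_0},\qquad \hat b(1)^2\asymp ne^{-u_0},\qquad Y\asymp e^{|u_0|}\le W.\tag{12}
$$

Summation by parts gives $|1-x|\,|a-\hat a|\le2a_n\le2\sqrt{Y/n}$ in the disc. On the circle it follows that

$$
|\hat a|^2\lesssim\frac{W}{\omega+1/n},\qquad
\big|\,\omega|\hat c|^2-e^{u}\big|+\big|\,\omega|\hat b|^2-e^{-u}\big|\lesssim\frac{W}{\sqrt{n\omega}},\tag{13}
$$

where the second bound is for $\omega\ge1/n$. By Parseval's identity,

$$
\pi\mathcal L=\int_{\omega\ge1/n}\cosh u\,\frac{d\theta}{\omega}+O(W).\tag{14}
$$

*Step 3: the identity (8) holds approximately.* Let $G=(1-x)F/x$, a polynomial of degree less than $n$. By Lemma 2 and Step 2, $G=G_0+G_1$, where $G_0\in\mathcal S$ and

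$$
|G_1|\le2\sqrt{Y/n}\,\big(|\hat b|+|\hat c|\big)\lesssim\sqrt{\frac{YW}{1+n\omega}}
$$

on the circle. By Lemma 1, $G/U$ has only nonnegative Fourier frequencies. The function $G_0/U$ has only nonpositive ones, since it is analytic outside the disc, including at infinity. Hence

$$
G=U\,(\kappa+g),\tag{15}
$$

where $\kappa$ is a real constant and $g$ is the projection of $G_1/U$ on the positive frequencies.

By the theorem of M. Riesz, this projection is bounded on $L^4$ of the circle [19]. Since $|U|=1$ there and $|g|^4$ is subharmonic,

$$
\int_{-\pi}^{\pi}|g|^4d\theta\lesssim\frac{(YW)^2}{n},\qquad |g(1-s)|\lesssim\frac{W}{(ns)^{1/4}}\quad(0<s\le1).\tag{16}
$$

Introduce $t=\log\tan(\theta/2)$ and the *knots* $t_l=\log\frac{1-\sigma_l}{1+\sigma_l}$, so that $t_1<\dots<t_{2j}<0$. We regard $u$ and the phase $\Theta$ of (8) as functions of $t$. We have $d\theta=\operatorname{sech}t\,dt$ and

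$$
\Theta=\frac\pi2+\arctan e^t+2\sum_l\arctan e^{t-t_l},\qquad
u'=\frac{1-\tanh t}2+\sum_l(-1)^l\tanh(t-t_l).\tag{17}
$$

In particular, $\Theta'=\frac12\operatorname{sech}t+\sum_l\operatorname{sech}(t-t_l)$, so $|\Theta''|\le\Theta'$. Also $|u'|\le1$ by (11). Combining (6), (13), (15) and (16) gives

$$
\sinh u=\kappa\cos\Theta+\rho,\qquad \int_{-L}^\infty|\rho|^4\operatorname{sech}t\,dt\lesssim\frac{W^4}{n}.\tag{18}
$$

Fix $A\ge1$, put $\delta=e^{-A/5}$, and call $[-L+A,0]$ the *bulk*. For $t$ in the bulk, (18) shows that the mean of $|\rho|^4$ over $[t,t+\delta]$ is $O(\delta^4W^4)$. On this interval $\sinh u$ varies by $O(\delta W)$. Therefore

$$
|\sinh u|\le|\kappa|+O(\delta W)\quad\text{in the bulk}.\tag{19}
$$

*Step 4: $W\asymp Y\asymp1+|\kappa|$.* One of $|\hat b|^2$ and $|\hat c|^2$ is $\gtrsim nY$ on the arc $|\theta|\le1/n$, because the coefficients are positive. By (12), the other is $O(n)$ on the whole circle. The Poisson formula for (6) gives absolute constants $C_1,C_2>0$ with

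$$
|F(1-s)|\ge\frac{C_1nY}{1+ns}-C_2n,\qquad 0<s<1.\tag{20}
$$

Take $s=M/n$ with $M\geq1$ fixed. Then (15) and (16) give $Y\lesssim|\kappa|+M+WM^{-1/4}$.

We bound $e^{|u|}$ by (19) in the bulk, and by (11) and (12) on either side of it. This gives

$$
W\lesssim1+|\kappa|+\delta W+e^A\big(|\kappa|+M+WM^{-1/4}\big).
$$

Choosing first $A$ and then $M$ as large absolute constants yields $W\lesssim1+|\kappa|$.

Conversely, $|F|\le\hat b(1)^2+\hat c(1)^2\le2nY$ on the circle, so $|G|\le2Y$ on the arc $|\theta|\le1/n$. By (16), this arc contains a point with $|g|\lesssim\sqrt{YW}$. Hence $\kappa^2\lesssim YW\lesssim Y(1+|\kappa|)$. Since $1\lesssim Y\lesssim W$, the claim follows.

We now pass to a subsequence along which $|\kappa|\to\kappa_\infty\in[0,\infty]$. The constants $A$ and $M$ are again arbitrary, and we always let $n\to\infty$ before increasing them.

*Step 5: proof of (b) when $\kappa_\infty<\infty$.* Here $W=O(1)$, and implied constants may depend on $\kappa_\infty$. If $\kappa_\infty=0$, then (14) and (19) give $\limsup\pi\mathcal L/L\le1$, and (b) follows from (9). So assume that $\kappa_\infty>0$.

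We first bound $\Theta'$. Let $t$ lie in the bulk, and suppose that $\delta\Theta'(t)$ exceeds a large constant. Since $|\Theta''|\le\Theta'$, the sets where $\cos\Theta\ge\frac12$ and $\cos\Theta\le-\frac12$ each fill a fixed fraction of $[t,t+\delta]$. Each then contains a point with $\rho=O(\delta)$, which forces $|\kappa|=O(\delta)$. This is false for a sufficiently large $A=A_0$. So $\Theta'=O(1)$ on $[-L+A_0,1]$. For every $A\ge A_0$, both $\sinh u$ and $\kappa\cos\Theta$ now vary by $O(\delta)$ on $[t,t+\delta]$, and hence

$$
\sinh u=\kappa\cos\Theta+O(\delta)\quad\text{in the bulk}.\tag{21}
$$

Next we show that only $O_A(1)$ knots lie to the left of the bulk. Consider the entire functions $\Gamma_n(z)=G(e^{iz/n})$. By (15) and (16),

$$
\int_{-\pi n}^{\pi n}\big(|\Gamma_n(z)|-|\kappa|\big)^4dz=O(1).\tag{22}
$$

By Bernstein's inequality, $|\Gamma_n|$ is at least half its maximum over the real line on some interval of length $1$. So (22) bounds this maximum, and $|\Gamma_n(z)|=O(e^{|z|})$ in the plane. Each knot to the left of the bulk gives a zero of $\Gamma_n$ with $|z|=O(e^A)$. If their number were unbounded, Montel's and Hurwitz's theorems would give a subsequence converging locally uniformly to zero. This contradicts (22), because $\kappa_\infty>0$.

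By (17), the total increase of $\Theta$ is $(N-\frac12)\pi$. The increase to the left of the bulk is at most $\pi$ for each knot there, plus $2\Theta'(-L+A)$. The increase to the right is at most $2\Theta'(0)$. So $\Theta$ passes through $N-O_A(1)$ multiples of $\pi$ in the bulk.

Let $I$ be the range of $\omega$ over the bulk, so that $T(I)=L+O_A(1)$. By (21), there is $V=\operatorname{arsinh}\kappa_\infty+O(\delta)$ such that $f(I)\subset J=[e^{-V},e^V]$ for large $n$. Moreover, $f$ sweeps $N-O_A(1)$ times across all of $J$ except two end pieces of length $O(\delta)$. These pieces have $\nu_J$-mass $O(\sqrt\delta)$.

Put $\Delta=T(J)$. Lemma 3 gives $T(I)\le N\Delta$, so $N\to\infty$. Lemma 4, applied on each sweep, gives

$$
\int_I\varphi(f)\,d\nu_I\ge\big(N-O_A(1)\big)\Big(\int_J\varphi\,d\nu_J-O(\sqrt\delta)\Big)\tag{23}
$$

for continuous $\varphi$ with $0\le\varphi\le\cosh V$.

Take $\varphi=1$ and let $A\to\infty$. Together with $T(I)\le N\Delta$, this shows that $L/N\to\Delta_\infty$, the value of $\Delta$ for $V=\operatorname{arsinh}\kappa_\infty$. Now take $\varphi(y)=\cosh V-\cosh\log y$ in (23), and use $T(I)\le N\Delta$ again:

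$$
\int_I\cosh u\,d\nu_I\le N\Delta\,\Phi(\Delta)+O(N\sqrt\delta)+O_A(1).
$$

On $I$ we have $d\theta/\omega\le(2K'/\pi)\,d\nu_I$, and $K'\to\pi/2$. The rest of the integral in (14) is $O_A(1)$. Hence $\limsup\pi\mathcal L/L\le\Phi(\Delta_\infty)$. By (9), the right side is the limit of $\pi\mathcal E_{j,n}/L$.

*Step 6: proof of (b) when $\kappa_\infty=\infty$.* Here $W\asymp Y\asymp|\kappa|$. Since $F(\sigma_1)=0$, inequality (20) gives $n(1-\sigma_1)\to\infty$, that is, $t_1+L\to\infty$. By (18), $\rho/\kappa\to0$ in $L^4(dt)$ on windows of any fixed length centered at a knot or at $0$, uniformly over the knots.

We claim that all gaps in the sequence $t_1,\dots,t_{2j},0$ tend to infinity uniformly. Otherwise, by (17), $\Theta$ increases by at least $5\pi/4$ over one such window, along a subsequence. Since $\Theta'$ varies by a bounded factor there, $\cos\Theta$ is above $\sin(\pi/16)$ on a fixed fraction of the window and below $-\sin(\pi/16)$ on another. Then $u$ changes by $2\log|\kappa|-O(1)$ within the window, which contradicts $|u'|\le1$.

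Cut the line into cells at the midpoints of these gaps. On the cell of $t_l$, formula (17) gives, uniformly in $l$,

$$
u(t)=u(t_l)+(-1)^l\log\cosh(t-t_l)+o(1).\tag{24}
$$

On the cell of $0$, the function $u-\log\omega=\log|c|^2$ is constant up to $o(1)$. Also $\Theta'=O(1)$, $\Theta(t_l)=l\pi+o(1)$ and $\Theta(0)=(N-\frac14)\pi+o(1)$. Evaluating (18) at nearby points where $\rho=o(|\kappa|)$, we get

$$
e^{|u(t_l)|}\sim2|\kappa|,\qquad e^{|u(0)|}\sim\sqrt2\,|\kappa| .
$$

Now match the expressions for $u$ at the midpoints. Since the gaps diverge, $u(t_l)$ is positive for odd $l$ and negative for even $l$, and $u(0)>0$. In particular $\kappa<0$. With $h=2\log(4|\kappa|)$, we obtain

$$
t_{l+1}-t_l=h+o(1),\qquad -t_{2j}=h-\log2+o(1).\tag{25}
$$

It remains to locate $t_1$. The limit of the coefficients $b_m$ is $b_\infty=1/c(1)$. Letting $t\to-\infty$ in (24) gives

$$
b_\infty^{-2}\sim2|\kappa|e^{-t_1}.\tag{26}
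$$

By (24), $u_0=\log|\kappa|-(t_1+L)+O(1)$. By Step 4, $|u_0|=\log|\kappa|+O(1)$. Hence $u_0<0$, so $\hat c(1)^2=O(n)$ and $nb_\infty^2\asymp|\kappa|$. By interlacing,

$$
\sum_m(b_m-b_\infty)=b_\infty\frac{c'(1)}{c(1)}\le\frac{b_\infty}{1-\sigma_1}=o(nb_\infty).
$$

The coefficients of $F$ are differences of autocorrelations. At $x=1-M/n$ we therefore have

$$
F(x)=-b_\infty^2\sum_{m<n}(n-m)x^m+o(n^2b_\infty^2),
$$

and so $|G(x)|=nb_\infty^2\,(1+O(1/M)+o(1))$. On the other hand, $|U(x)|\to1$, because $t_1+L$ and all the gaps diverge. Thus (15) and (16) give $|G(x)|=|\kappa|(1+O(M^{-1/4})+o(1))$. Letting $M\to\infty$ shows that $nb_\infty^2\sim|\kappa|$.

By (26), $t_1+L=h-\log8+o(1)$. Adding this to the gaps in (25) gives $Nh=\log16n+o(N)$, that is,

$$
|\kappa|\sim\tfrac14(16n)^{1/(2N)}.
$$

Finally, $\mathcal L=\|c\|_n^2\le\frac1\pi\int_0^\pi e^u\,d\theta/\omega$, and $d\theta/\omega\le dt$. By (24), each of the $j$ odd cells contributes at most $(2+o(1))|\kappa|$, and each even cell contributes $O(1)$. The cell of $0$, where $|c|^2\sim|\kappa|$, contributes at most $(1+o(1))|\kappa|$. Therefore

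$$
\mathcal L\le(1+o(1))\,\frac N4(16n)^{1/(2N)}.
$$

Since $(\log16n)/N\to\infty$, the right side is $(1+o(1))\mathcal E_{j,n}$ by (9) and the asymptotics of $\Phi$.

*Step 7: proof of (c).* If no $\beta_0$ works, there is a sequence of counterexamples with $j=o(L)$. Along it $W\to\infty$, by Lemma 3 on the interval $[1/n,2]$. So Step 6 applies and $\kappa\to-\infty$.

For a large fixed $M$, (16) gives $\kappa+g<0$ on $[0,1-M/n]$. By (20), $F$ has no zero in $[1-M/n,1)$ for large $n$, so $\kappa+g$ keeps its sign there. Hence $H=(\kappa+g)/(1-x)$ is negative on $[0,1)$. Lemma 1 gives $D''<0$ at every decay. The splitting argument of Theorem 1(b) then shows that the point is a strict saddle, a contradiction. ∎
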